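\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\boldsymbol\Phi}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Discrete-Time Risk-Sensitive Benchmarked Investment Management with General Exploration Noise and Non-Markov, Possibly Explosive Gaussian Drifts}
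\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper solves the discrete-time risk-sensitive benchmarked investment problem with randomized, unconstrained controls. Volatility is deterministic, the drift is any known affine function of past Gaussian shocks, and exploration is any additive noise process independent of the market. On a finite horizon, for every nonzero risk sensitivity above an explicit negative threshold, the optimal value equals a static value, plus a timing gain, minus the cost of predicting the exploration noise. Below the threshold it is infinite. In the factor model of Lleo and Runggaldier, this removes their saddle-point assumption, corrects their optimal value, and gives the exact bound on Gaussian exploration. We then let the horizon grow, for a risk-averse investor, a time-homogeneous impulse response, and i.i.d.\ exploration with sufficiently light tails. No stability or summability is assumed. The gain per period over the static value has a finite limit if and only if the transfer function of the returns is a quotient of bounded analytic functions, and we identify the limit. A single horizon-free strategy achieves it under a turnpike condition, which every stabilizable and detectable factor model satisfies.
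\end{abstract}

\noindent\textbf{keywords}: risk-sensitive control, exploratory controls, separation principle, functions of bounded type, Kelly strategies, portfolio optimization.

\noindent\textbf{MSC classes}: 91G10; 93E20; 60G15; 30H15.

\section{Introduction}

This paper determines what a risk-sensitive investor can achieve against a benchmark when her portfolio is perturbed by exploration noise and expected returns follow a general Gaussian process. Our point of departure is \citet{LRa}, hereafter LR. They consider an autoregressive factor model on a finite horizon, a risk sensitivity $\theta>0$, and serially independent Gaussian exploration, which they average out of the log return before applying the exponential criterion. Under a recursive saddle-point assumption, their main result, Theorem~3.11, gives an affine control and backward recursions for a quadratic value function.

We replace the factor model by an arbitrary causal Gaussian drift and allow any joint law for the exploration noise. We evaluate the portfolio that is actually held, noise included. The averaged criterion of LR then follows from the noiseless case. Our technique is a pathwise completion of squares, followed by a change of variables that separates the market from the exploration noise.

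The closest result on randomization is due to \citet{Jang}. Responding to \citet{LR25}, he shows that independent centered Gaussian input noise leaves the gain of the finite-horizon risk-sensitive regulator unchanged, under recursive feasibility conditions, and he computes the resulting log-determinant cost. \citet{LRb} treat the continuous-time benchmarked problem, and \citet{DZ} solve a finite-horizon exponential-utility problem for non-Markov Gaussian prices. Completion of squares, log-determinant terms, and the reduction to a deterministic problem are classical \citep{Jacobson,Whittle,HSK}. The long-run investment literature closest to our problem uses Markov factors \citep{FS,KN,GR,PS}, in some cases non-Gaussian ones, or a parametric form of memory \citep{IN}. Our long-run analysis draws on an idea from systems theory: finite quadratic cost is equivalent to a factorization of the transfer function over $H^\infty$ \citep{OS}.

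The paper makes four contributions.

First, Theorem~\ref{th:finite} gives the finite-horizon value for every $\theta\ne0$ and every additive exploration process independent of the market. The noise may be skewed, non-Gaussian, or serially dependent. Above an explicit threshold for $\theta$, the problem splits into a noiseless investment problem and a pure prediction problem.

Second, Corollary~\ref{co:LR} settles the model of LR. Their curvature condition always holds. Their bound on the exploration covariance is superfluous for the averaged criterion and insufficient for the portfolio actually held, and we give the exact bound. Their control is optimal, but the value in their Corollary~3.12 overstates performance whenever factor shocks affect expected returns within the horizon.

Third, for $\theta>0$, time-homogeneous memory, and light-tailed i.i.d.\ exploration, Theorem~\ref{th:long} characterizes the markets in which dynamic trading adds a finite amount per period. They are exactly those whose transfer function is of bounded type. This class is much larger than the square-summable class that describes stationary returns, since it contains unit roots and explosive factors. The rate includes an instability index that does not depend on $\theta$.

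Finally, in the same setting and under a turnpike condition on the static problem, we construct one strategy that achieves this rate without knowing the horizon. There is no upper bound on $\theta$, although the limit of the finite-horizon optimal rules can have value $-\infty$ when $\theta$ is large.

\section{Setting Up the Randomized Investment Problem}

A prime denotes transposition, $|x|_G^2:=x'Gx$, and $\xi_{<k}:=(\xi_0,\dots,\xi_{k-1})$. Symmetric matrices are compared in the Loewner order. We write $[\cdot]_1$ and $[\cdot]_{11}$ for the leading block of a vector and of a matrix.

\subsection{A Gaussian Market with Memory}

\noindent\textbf{1. Asset Returns}\\
Let $\xi_0,\xi_1,\dots$ be independent $\mathcal N(0,I_d)$ vectors. The standardized returns of $m$ risky assets are
\begin{equation}\label{eq:Z}
Z_k=\mu_k+D_k\xi_k,\qquad \mu_k=\alpha_k+\sum_{j<k}\Phi_{kj}\xi_j,\qquad D_kD_k'=I_m,
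\end{equation}
with deterministic coefficients. Put $\Phi_{kk}:=D_k$. Stacking the dates $k=0,\dots,K-1$ gives $Z=\alpha+\bP\xi$, where $\bP$ is block lower triangular. Let $\bP_{[k]}$ be its submatrix with row and column dates at least $k$. Then $\Gamma_k:=\bP_{[k]}\bP_{[k]}'$ is the conditional covariance of $Z_{\ge k}$ given $\xi_{<k}$.

\medskip\noindent\textbf{2. Benchmark and Log Excess Return}\\
The log return of the benchmark over the $K$ periods is $\beta+\ell'\xi$, with $\beta\in\R$ and $\ell\in\R^{dK}$. Standardized exposures $y_k\in\R^m$ produce the log excess return
\begin{equation}\label{eq:R}
R=\sum_{k<K}\Big(y_k'Z_k-\tfrac12|y_k|^2\Big)-\beta-\ell'\xi .
\end{equation}

\noindent\textbf{3. The Factor Model}\\
In LR, weights $h_k$ are held over periods of length $\Delta t$. The assets have drift $a+AX_k$ and volatility $\Sigma$, with $\Sigma\Sigma'>0$. The benchmark has drift $c+CX_k$ and volatility $\Xi'$. The factors start from a given $X_0$ and satisfy $X_{k+1}=b\Delta t+\tilde BX_k+\Lambda w_k$, where $w_k=\sqrt{\Delta t}\,\xi_k$ is the Brownian increment. Set $\mathsf S:=(\Sigma\Sigma'\Delta t)^{1/2}$, $y_k:=\mathsf Sh_k$, and
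\begin{gather*}
D:=(\Sigma\Sigma')^{-1/2}\Sigma,\qquad (\hat a,\hat A):=\Delta t\,\mathsf S^{-1}(a,A),\qquad (\hat\Lambda,\hat\Xi):=\sqrt{\Delta t}\,(\Lambda,\Xi),\\
\hat b:=b\Delta t,\qquad \hat C:=C\Delta t,\qquad \hat c:=(c-\tfrac12|\Xi|^2)\Delta t .
\end{gather*}
Their log excess return is then \eqref{eq:R}, with
\begin{equation}\label{eq:factor}
\begin{gathered}
X_{k+1}=\hat b+\tilde BX_k+\hat\Lambda\xi_k,\qquad Z_k=\hat a+\hat AX_k+D\xi_k,\\
\beta+\ell'\xi=\sum_{k<K}(\hat c+\hat CX_k+\hat\Xi'\xi_k).
\end{gathered}
\end{equation}
This is \eqref{eq:Z} with $\Phi_{kj}=\hat A\tilde B^{k-j-1}\hat\Lambda$ for $j<k$.

\subsection{Exploratory Strategies and the Risk-Sensitive Criterion}

\begin{definition}[Exploratory Strategy]
The \emph{exploration noise} is a given $\R^m$-valued process $v=(v_k)$, independent of $\xi$. A \emph{strategy} $H$ is a sequence of Borel baseline controls $\bar y_k=\bar y_k(\xi_{<k},v_{<k})$. The exposure held is $y_k=\bar y_k+v_k$.
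\end{definition}

For $\theta\neq0$, define
\[
\cI(H,\theta):=\E\big[e^{-\theta R}\big]\in(0,\infty],\qquad
J(H,\theta):=-\frac1\theta\ln\cI(H,\theta),\qquad J^*(\theta):=\sup_HJ(H,\theta).
\]

\begin{remark}\label{re:av}
Further information independent of $(\xi,v)$, such as the Brownian bridges between trading dates, does not change $J^*$, because we can condition on it. The averaged criterion $J^{\rm av}$ of LR, for weight perturbations with laws $\mathcal N(0,\Psi_k)$, equals the noiseless criterion of the baseline minus $\frac12\Delta t\sum_k\tr(\Psi_k\Sigma\Sigma')$.
\end{remark}

\section{Solution Via a Pathwise Completion of Squares}

Let $\theta_c:=-\|\bP\|^{-2}\in[-1,0)$, where $\|\cdot\|$ is the operator norm. In Sections~\ref{sec:sq} and~\ref{sec:sep} we take $\theta>\theta_c$ and $\theta\ne0$. This includes every $\theta>0$. A lemma and three propositions lead to Theorem~\ref{th:finite}.

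\subsection{The Auxiliary Quadratic Function}\label{sec:sq}

By \eqref{eq:R},
\begin{equation}\label{eq:q}
-\theta R-\tfrac12|\xi|^2=\tfrac\theta2|Z-y|^2-q(\xi),\qquad
q(\xi):=\tfrac12|\xi|^2+\tfrac\theta2|\alpha+\bP\xi|^2-\theta(\beta+\ell'\xi).
\end{equation}
The Hessian $I+\theta\bP'\bP$ of $q$ is positive definite. Let $q_k(\xi_{<k})$ be the minimum of $q$ over $\xi_{\ge k}$, so that $q_K=q$. Then $q_{k+1}$ is a strictly convex quadratic function of $\xi_k$. Denote its minimizer by $\gamma_k^*=\gamma_k^*(\xi_{<k})$ and its Hessian by $\cB_k$. Since $\bP$ is block lower triangular,
\begin{equation}\label{eq:B}
e'\cB_ke=\min\big\{|\gamma|^2+\theta|\bP_{[k]}\gamma|^2:[\gamma]_1=e\big\},\qquad
\cB_k^{-1}=\big[(I+\theta\bP_{[k]}'\bP_{[k]})^{-1}\big]_{11}.
\end{equation}
Define
\begin{gather*}
N_k:=\cB_k-\theta D_k'D_k,\qquad G_k:=I+\theta D_kN_k^{-1}D_k',\qquad y_k^*:=\mu_k+D_k\gamma_k^*,\\
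\cS:=\frac1\theta\min q,\qquad \cT:=\frac1{2\theta}\sum_{k<K}\ln\det N_k .
\end{gather*}

\begin{lemma}\label{le:alg}
\begin{enumerate}[(i)]
\item $N_k$ and $G_k$ are positive definite, $\det\cB_k=\det N_k\det G_k$, and
\[
G_k^{-1}=I-\theta D_k\cB_k^{-1}D_k'=\big[(I+\theta\Gamma_k)^{-1}\big]_{11}.
\]
\item If $\theta>0$, then $N_k\ge I$ and $I<G_k\le(1+\theta)I$. Moreover, $N_k=I$ if and only if $\Phi_{jk}=0$ for all $k<j<K$.
\item We have
\begin{align}
y_k^*&=\Big[(I+\theta\Gamma_k)^{-1}\big(\E[Z_{\ge k}\mid\xi_{<k}]+\theta\bP_{[k]}\ell_{\ge k}\big)\Big]_1,\label{eq:ystar}\\
\cS&=\tfrac12|\alpha+\theta\bP\ell|^2_{(I+\theta\Gamma_0)^{-1}}-\tfrac\theta2|\ell|^2-\beta.\label{eq:S}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau$ be the column of blocks $\Phi_{jk}$, $j>k$. By \eqref{eq:B},
\[
e'N_ke=|e|^2+\min_\gamma\big\{|\gamma|^2+\theta|\tau e+\bP_{[k+1]}\gamma|^2\big\}.
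\]
For $\theta>0$ the minimum is nonnegative, and it vanishes exactly when $\tau e=0$. Together with $D_kD_k'=I$, this proves (ii). For $\theta<0$ we have $N_k\ge\cB_k>0$.

The determinant formula is Sylvester's identity. The first formula for $G_k^{-1}$ is Woodbury's identity, and it shows that $G_k>0$ also for $\theta<0$. For the second, take the leading block of
\[
(I+\theta\Gamma_k)^{-1}=I-\theta\bP_{[k]}(I+\theta\bP_{[k]}'\bP_{[k]})^{-1}\bP_{[k]}',
\]
and note that the first block row of $\bP_{[k]}$ is $(D_k,0,\dots,0)$.

For (iii), let $\gamma$ minimize $q$ over $\xi_{\ge k}$, and put $z=\E[Z_{\ge k}\mid\xi_{<k}]+\bP_{[k]}\gamma$. Then $[z]_1=y_k^*$, and the first-order condition is $\gamma=\theta(\ell_{\ge k}-\bP_{[k]}'z)$. Eliminating $\gamma$ gives \eqref{eq:ystar}. Substituting the minimizer for $k=0$ into $q$ gives \eqref{eq:S}.
\end{proof}

A deterministic $y$, held without exploration, earns
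\begin{equation}\label{eq:det}
J=y'\alpha-\tfrac12|y|^2-\beta-\tfrac\theta2|\bP'y-\ell|^2.
\end{equation}
The maximum of \eqref{eq:det} is \eqref{eq:S}. We therefore call $\cS$ the \emph{static value}, and we call $\cT$ the \emph{timing gain}.

\begin{proposition}[Pathwise Identity]\label{pr:path}
For any $\xi$ and $y$, let $\zeta_k:=\xi_k-\gamma_k^*+\theta N_k^{-1}D_k'(y_k-y_k^*)$. Then
\begin{equation}\label{eq:path}
-\theta R-\tfrac12|\xi|^2=-\theta\cS+\sum_{k<K}\Big(\tfrac\theta2|y_k-y_k^*|^2_{G_k}-\tfrac12|\zeta_k|^2_{N_k}\Big).
\end{equation}
\end{proposition}

\begin{proof}
Put $e_k=\xi_k-\gamma_k^*$ and $\delta_k=y_k-y_k^*$. Summing $q_{k+1}-q_k=\frac12|e_k|^2_{\cB_k}$ gives $q=\theta\cS+\frac12\sum_k|e_k|^2_{\cB_k}$. Also $Z_k-y_k=D_ke_k-\delta_k$, and
\[
\tfrac\theta2|D_ke_k-\delta_k|^2-\tfrac12|e_k|_{\cB_k}^2
=\tfrac\theta2|\delta_k|^2-\theta\delta_k'D_ke_k-\tfrac12|e_k|_{N_k}^2
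=\tfrac\theta2|\delta_k|_{G_k}^2-\tfrac12|\zeta_k|_{N_k}^2 .
\]
Insert these expressions into \eqref{eq:q}.
\end{proof}

\subsection{Separating Exploration from Investment}\label{sec:sep}

A \emph{predictor} $\pi$ is a sequence of Borel functions $\pi_k(v_{<k})\in\R^m$. Its loss, and the \emph{exploration cost}, are
\[
\cE(\pi):=\frac1\theta\ln\E\exp\Big\{\frac\theta2\sum_{k<K}|v_k-\pi_k(v_{<k})|^2_{G_k}\Big\},\qquad
\cE^*:=\inf_\pi\cE(\pi)\in[0,\infty].
\]

\begin{proposition}[Separation]\label{pr:sep}
Every strategy satisfies $J(H,\theta)\le\cS+\cT-\cE^*$. For every predictor $\pi$, the baseline $\bar y_k=y_k^*-\pi_k(v_{<k})$ earns $J=\cS+\cT-\cE(\pi)$.
\end{proposition}

\begin{proof}
Fix a strategy and a path of $v$. The difference $\zeta_k-\xi_k$ is a Borel function of $(\xi_{<k},v_{\le k})$. Hence $\xi\mapsto\zeta$ is a Borel bijection, which can be inverted one date at a time. By Tonelli's theorem and translation invariance, it preserves Lebesgue measure.

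The inversion expresses $\xi_{<k}$ as a Borel function of $(\zeta_{<k},v_{<k})$. We may therefore write $y_k^*-\bar y_k=\pi_k^\zeta(v_{<k})$, where $\pi^\zeta$ is a predictor for each fixed $\zeta$. Exponentiate \eqref{eq:path}, change variables from $\xi$ to $\zeta$, and integrate over $v$. Tonelli's theorem gives
\begin{equation}\label{eq:rep}
\cI(H,\theta)=e^{-\theta(\cS+\cT)}\int e^{\theta\cE(\pi^\zeta)}\prod_{k<K}\mathcal N(0,N_k^{-1})(d\zeta_k).
\end{equation}
The integrand is at least $e^{\theta\cE^*}$ if $\theta>0$, and at most $e^{\theta\cE^*}$ if $\theta<0$. Either way, the bound on $J$ follows. For the stated baseline, $\pi^\zeta=\pi$ for all $\zeta$.
\end{proof}

For a probability law $\nu$ on $\R^m$ and a matrix $G>0$, let
\begin{equation}\label{eq:Enu}
\cE_\nu(G):=\inf_{p\in\R^m}\frac1\theta\ln\int e^{\frac\theta2|v-p|_G^2}\,\nu(dv).
\end{equation}

\begin{proposition}[Exploration Cost]\label{pr:cost}
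\begin{enumerate}[(i)]
\item If the $v_k$ are independent with laws $\nu_k$, then $\cE^*=\sum_k\cE_{\nu_k}(G_k)$. The infima in \eqref{eq:Enu} are attained, and the minimizers form an optimal deterministic predictor.
\item Let $v$ be jointly Gaussian, and put $\hat\Psi_k:=\operatorname{Cov}(v_k\mid v_{<k})$. Then $\cE^*<\infty$ if and only if $G_k^{-1}>\theta\hat\Psi_k$ for all $k$. In that case $\pi_k=\E[v_k\mid v_{<k}]$ is optimal, and
\[
\cE^*=-\frac1{2\theta}\sum_{k<K}\ln\det(I-\theta\hat\Psi_kG_k).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The function of $p$ in \eqref{eq:Enu} is lower semicontinuous and tends to $+\infty$ with $|p|$. This follows from Fatou's lemma if $\theta>0$, and from dominated convergence if $\theta<0$. So the infimum is attained. Given $v_{<k}$, the conditional expectation of the $k$-th factor in $\cE(\pi)$ is at least $e^{\theta\cE_{\nu_k}(G_k)}$ if $\theta>0$, and at most this number if $\theta<0$. Equality holds at the minimizer. Now condition backward in $k$.

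(ii) The innovations $v_k-\E[v_k\mid v_{<k}]$ are independent and generate the same filtration as $v$. We may thus apply (i) with $\nu_k=\mathcal N(0,\hat\Psi_k)$. If $G_k^{-1}>\theta\hat\Psi_k$, the integral in \eqref{eq:Enu} equals
\[
\det(I-\theta\hat\Psi_kG_k)^{-1/2}\exp\big\{\tfrac\theta2p'(G_k^{-1}-\theta\hat\Psi_k)^{-1}p\big\},
\]
and $p=0$ is optimal. Otherwise $I-\theta\hat\Psi_k^{1/2}G_k\hat\Psi_k^{1/2}$ is not positive definite, and the integral diverges for every $p$.
\end{proof}

\subsection{Main Result on a Finite Horizon}

\begin{theorem}\label{th:finite}
Consider the market \eqref{eq:Z}--\eqref{eq:R}, any exploration noise independent of $\xi$, and any $\theta\neq0$.
\begin{enumerate}[(i)]
\item If $\theta>\theta_c$, then
\[
J^*(\theta)=\cS+\cT-\cE^*.
\]
Whenever $\pi$ attains $\cE^*$, the baseline $\bar y_k=y_k^*-\pi_k(v_{<k})$ is optimal, with $y_k^*$ given by \eqref{eq:ystar}. For independent or jointly Gaussian noise, Proposition~\ref{pr:cost} provides $\cE^*$ and $\pi$.
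\item If $\theta<\theta_c$, then $J^*(\theta)=+\infty$.
\item At the threshold, $J^*(\theta_c)=\lim_{\theta\downarrow\theta_c}J^*(\theta)$, which may be infinite.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{pr:sep}.

For (ii), choose $e$ with $e'(I+\theta\Gamma_0)e<0$ and use the deterministic baseline $te$. Given $v$, apply \eqref{eq:det} to $y=te+v$. It shows that $\ln\E[e^{-\theta R}\mid v]$ is a quadratic polynomial in $t$ with leading coefficient $\frac\theta2e'(I+\theta\Gamma_0)e>0$. By Fatou's lemma, $\cI\to\infty$ as $t\to\infty$. Since $\theta<0$, also $J\to\infty$.

For (iii), note that $J(H,\theta)=\ln\|e^R\|_{L^{|\theta|}}$ when $\theta<0$. By Jensen's inequality and Fatou's lemma, this increases to $J(H,\theta_c)$ as $\theta\downarrow\theta_c$. Interchange the suprema over $H$ and $\theta$.
\end{proof}

We now return to the factor model. Let $u_k(x)=\frac12x'P_kx+x'p_k+r_k$ be generated by the recursions in Theorem~3.11 of LR, with $P_k$ symmetrized at each step. Let $h_k^*$ be the control in that theorem.

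\begin{corollary}\label{co:LR}
In the model \eqref{eq:factor}, let $\theta>0$ and let the weights be perturbed by independent $\mathcal N(0,\Psi_k)$ noise, with $\Psi_k>0$.
\begin{enumerate}[(i)]
\item The recursions are always well defined, $N_k=I-\Lambda'P_{k+1}\Lambda\Delta t\ge I$, and $y_k^*=\mathsf Sh_k^*$.
\item For all $\Psi_k$, the baseline $h^*$ maximizes $J^{\rm av}$, and
\begin{equation}\label{eq:gap}
\sup J^{\rm av}=-\frac{u_0(X_0)}\theta-\frac1{2\theta}\sum_{k<K}\big[\tr(N_k-I)-\ln\det N_k\big].
\end{equation}
The sum is nonnegative. It vanishes if and only if $A\tilde B^j\Lambda=0$ for $0\le j\le K-2$.
\item For the portfolio actually held, $J^*>-\infty$ if and only if
\begin{equation}\label{eq:bound}
\Psi_k^{-1}>Q_k:=\theta\Delta t\,\Sigma(I+\theta N_k^{-1})\Sigma',\qquad k=0,\dots,K-1 .
\end{equation}
In that case $h^*$ is optimal, and $J^*=\cS+\cT+\frac1{2\theta}\sum_k\ln\det(I-\Psi_kQ_k)$.
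\end{enumerate}
\end{corollary}

\begin{proof}
Write $x^+=\hat b+\tilde Bx$. Minimizing $q$ backward in time gives $-\theta\cS=\hat u_0(X_0)$, where $\hat u_K=0$ and
\[
\hat u_k(x)=\max_{\gamma\in\R^d}\Big\{-\tfrac12|\gamma|^2-\tfrac\theta2|\hat a+\hat Ax+D\gamma|^2+\theta(\hat c+\hat Cx+\hat\Xi'\gamma)+\hat u_{k+1}(x^++\hat\Lambda\gamma)\Big\}.
\]
Suppose that $\hat u_{k+1}-u_{k+1}$ is constant. The Hessian of the expression in braces is $-\cB_k$, so $\cB_k=I+\theta D'D-\hat\Lambda'P_{k+1}\hat\Lambda$. This positive definite matrix is the one that LR call $\cB_{k+1}$. The gradient at $\gamma=0$ is
\[
f=\hat\Lambda'(P_{k+1}x^++p_{k+1})+\theta\hat\Xi-\theta D'(\hat a+\hat Ax).
\]
Thus $\gamma_k^*=\cB_k^{-1}f$ at $x=X_k$, and
\[
\hat u_k(x)=\hat u_{k+1}(x^+)+\theta(\hat c+\hat Cx)-\tfrac\theta2|\hat a+\hat Ax|^2+\tfrac12f'\cB_k^{-1}f.
\]
Matching coefficients gives their recursions for $P_k$ and $p_k$, and their recursion for $r_k$ without its two trace terms. Also, $\mathsf S^{-1}(\hat a+\hat AX_k+D\gamma_k^*)$ is their $h_k^*$. With Lemma~\ref{le:alg}(ii), this proves (i) by induction. It also gives
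\[
u_0(X_0)=-\theta\cS-\tfrac12\sum_k\tr(N_k-I)+\tfrac\theta2\Delta t\sum_k\tr(\Psi_k\Sigma\Sigma').
\]
Theorem~\ref{th:finite} with $v=0$ and Remark~\ref{re:av} now yield the optimality of $h^*$ and \eqref{eq:gap}. The statements about the sum follow from Lemma~\ref{le:alg}(ii) and the inequality $t-1\ge\ln t$, which is strict for $t\ne1$. Part (iii) follows from Proposition~\ref{pr:cost}(ii), because $\hat\Psi_k=\mathsf S\Psi_k\mathsf S$ and $\theta\mathsf SG_k\mathsf S=Q_k$.
\end{proof}

\section{Long-Horizon Solution Without Stability Conditions}

On a fixed horizon, memory can be absorbed into a larger state vector. This is no longer possible as $K\to\infty$. We now attach the subscript $K$ to $J$, $J^*$, and $\cS$, and we impose the following assumption throughout this section.

\begin{assumption}\label{as:long}
We have $\theta>0$, and $\Phi_{kj}=\Phi_{k-j}$ depends only on the lag, with $\Phi_0=D$. The $v_k$ are i.i.d.\ with law $\nu$, and $\int e^{\lambda|v|^2}\nu(dv)<\infty$ for some $\lambda>\theta(1+\theta)/2$.
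\end{assumption}

The sequences $(\alpha_k)$ and $(\Phi_j)_{j\ge1}$ are arbitrary, and $(\beta,\ell)$ may depend on $K$. The tail condition is close to necessary. Indeed $G_{K-1}=(1+\theta)I$, so $J_K^*=-\infty$ if the integral diverges for some $\lambda<\theta(1+\theta)/2$. For Gaussian $\nu$, the condition is equivalent to $J_K^*>-\infty$, by Proposition~\ref{pr:cost}(ii).

The matrices $\cB_k,N_k,G_k$ now depend only on $n=K-k$. Denote them by $\cB^{(n)},N^{(n)},G^{(n)}$. Theorem~\ref{th:finite} gives
\begin{equation}\label{eq:gn}
J_K^*=\cS_K+\sum_{n=1}^Kg_n,\qquad g_n:=\frac1{2\theta}\ln\det N^{(n)}-\cE_\nu(G^{(n)})\in\R .
\end{equation}

\subsection{Bounded Type and the Instability Index}

The \emph{transfer function} is the formal power series $\Phi(z):=\sum_{j\ge0}\Phi_jz^j$. We identify elements of the Hardy spaces $H^2$ and $H^\infty$ of the unit disc with their Taylor series. A dagger denotes the conjugate transpose, and $\langle f\rangle:=\frac1{2\pi}\int_0^{2\pi}f(e^{i\omega})\,d\omega$.

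\begin{definition}
A \emph{denominator} of $\Phi$ is a scalar $\phi\in H^\infty$ with $\phi(0)=1$ whose product with every minor of $\Phi$, of every order, lies in $H^\infty$. If a denominator exists, $\Phi$ is of \emph{bounded type}, and its \emph{instability index} is
\[
\kappa:=\inf\big\{\langle\ln|\phi|\rangle:\phi\text{ is a denominator of }\Phi\big\}\in[0,\infty).
\]
\end{definition}

Bounded type means that each entry of $\Phi$ is the Taylor series at $0$ of a quotient of two $H^\infty$ functions. The values of $\Phi$ on the circle are then the boundary values of these quotients.

We use two classical facts. First, each nonzero $f\in H^\infty$ is the product of an inner function $f_{\rm in}$ and an outer function. If $f(0)=1$, then $\langle\ln|f|\rangle=-\ln|f_{\rm in}(0)|$. Inner functions are described by their zeros and a singular measure. They therefore have greatest common divisors, and these commute with powers and with multiplication by a fixed inner function \citep[Chapter~2]{Duren}.

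Second, by the Beurling--Lax--Halmos theorem, a nonzero closed subspace of $H^2(\mathbb C^s)$ that is invariant under multiplication by $z$ equals $\Theta H^2(\mathbb C^r)$ for some $r$. Here $\Theta$ is an $s\times r$ matrix over $H^\infty$, with $\Theta^\dagger\Theta=I$ almost everywhere on the circle \citep[Chapter~V]{SNF}. We apply this to the graph
\[
\cG:=\big\{(\gamma,\sqrt\theta\,\Phi\gamma):\gamma\in H^2(\mathbb C^d),\ \Phi\gamma\in H^2(\mathbb C^m)\big\}.
\]
It is invariant, and it is closed because each coefficient of $\Phi\gamma$ involves finitely many coefficients of $\gamma$. When $\cG\neq\{0\}$, let $M$ denote the first $d$ rows of the corresponding $\Theta$. The remaining rows are $\sqrt\theta\,\Phi M$.

\begin{proposition}\label{pr:type}
The sequence $\cB^{(n)}$ is nondecreasing. It is bounded if and only if $\Phi$ is of bounded type. In that case $M$ is square, the limit is $\cB=(M(0)M(0)^\dagger)^{-1}$, and
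\begin{equation}\label{eq:szego}
\ln\det\cB=2\kappa+\big\langle\ln\det(I+\theta\Phi^\dagger\Phi)\big\rangle .
\end{equation}
\end{proposition}

The boundedness criterion is a version of the theorem of \citet{OS}, and Step~3 below is a coprimeness property of the kind studied by \citet{Smith}. We give direct proofs.

\begin{proof}
\emph{Step 1: the limiting minimization.} The coefficients of $\Phi$ are real, so \eqref{eq:B} extends to complex vectors:
\[
e^\dagger\cB^{(n)}e=\min\Big\{\sum_{j<n}\big(|\gamma_j|^2+\theta|(\Phi\gamma)_j|^2\big):\gamma_0=e\Big\}.
\]
This is nondecreasing in $n$. We claim that, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:inf}
\sup_ne^\dagger\cB^{(n)}e=\inf\big\{\|f\|_{H^2}^2:f=(\gamma,\sqrt\theta\,\Phi\gamma)\in\cG,\ \gamma(0)=e\big\}.
\end{equation}
Truncation gives the inequality $\le$. If the left side is finite, a diagonal subsequence of the minimizers converges coefficientwise, and Fatou's lemma gives $\ge$. If $\phi$ is a denominator, the choice $\gamma=\phi e$ makes \eqref{eq:inf} finite for every $e$. So bounded type implies boundedness.

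\emph{Step 2: the converse.} Formal power series have no zero divisors. Hence
\begin{equation}\label{eq:sat}
f\in H^2(\mathbb C^{d+m}),\quad 0\ne\iota\in H^\infty,\quad \iota f\in\cG\qquad\Longrightarrow\qquad f\in\cG .
\end{equation}
Suppose that $\cB^{(n)}$ is bounded. By \eqref{eq:inf}, $\cG\ne\{0\}$ and $M(0)$ is surjective. If $M(0)x=0$, then $\Theta(0)x=0$, so $\Theta x/z\in\cG$ by \eqref{eq:sat}. Thus $\Theta x=z\Theta f$ for some $f\in H^2$. This forces $x=zf$, and so $x=0$. Therefore $M(0)$ is square and invertible.

Since $\|\Theta f\|=\|f\|$, the infimum in \eqref{eq:inf} is that of $\|f\|^2$ subject to $M(0)f(0)=e$. It equals $|M(0)^{-1}e|^2$, which identifies $\cB$. Up to nonzero constants, the $d\times d$ minors of $\Theta$ are $\det M$ and the products of $\det M$ with the minors of $\Phi$. Hence $\phi_M:=\det M/\det M(0)$ is a denominator.

\emph{Step 3: $\phi_M$ attains $\kappa$.} Let $W$ range over the $d\times d$ submatrices of $\Theta$ with $\det W\not\equiv0$. Let $\iota$ be the greatest common divisor of the inner factors of the functions $\det W$. By Cramer's rule, each entry of $\Theta\adj W$ is zero or, up to sign, a $d\times d$ minor of $\Theta$. So $\iota$ divides it. By \eqref{eq:sat}, $\Theta\adj W=\iota\Theta F$ for a matrix $F$ over $H^2$. Thus $\adj W=\iota F$, and $F$ is bounded because its boundary values are. Taking determinants shows that $\iota^d$ divides $(\det W)^{d-1}$ for every $W$. Hence $\iota^d$ divides $\iota^{d-1}$, and $\iota$ is constant.

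If $\phi$ is any denominator, then $\phi\det W\in\phi_MH^\infty$ for every $W$. Since $\iota$ is constant, $(\phi_M)_{\rm in}$ divides $\phi_{\rm in}$. Consequently $\langle\ln|\phi|\rangle\ge\langle\ln|\phi_M|\rangle$, and
\[
\kappa=\langle\ln|\det M|\rangle-\ln|\det M(0)|.
\]
On the circle, $\Theta^\dagger\Theta=I$ gives $|\det M|^2\det(I+\theta\Phi^\dagger\Phi)=1$. Together with $\ln\det\cB=-2\ln|\det M(0)|$, this proves \eqref{eq:szego}.
\end{proof}

\subsection{Bounded Corrections to the Fractional Kelly Strategy}

A strategy that is optimal for one horizon may be disastrous for another. We therefore construct strategies that are nearly optimal over a block of $n$ periods and remain safe inside the block, whatever drift the block inherits.

Consider the $n$-period market without a benchmark, and treat its mean $\alpha\in\R^{mn}$ as a variable. A \emph{correction} is a sequence $\eta$ of Borel functions $\eta_k(\xi_{<k})$, $k<n$. It defines the exposures
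\begin{equation}\label{eq:corr}
y_k=\frac{\mu_k}{1+\theta}+\eta_k+v_k .
\end{equation}
For $\epsilon\ge0$ and $j\le n$, put
\begin{gather*}
\chi^\epsilon(z,x,y):=-\theta\big(y'z-\tfrac12|y|^2\big)+\tfrac\epsilon2\big(|x|^2+\theta|z|^2\big),\\
F_j(\alpha,\epsilon,\eta):=\E\exp\sum_{k<j}\chi^\epsilon(Z_k,\xi_k,y_k),\qquad \sigma_n:=g_1+\dots+g_n.
\end{gather*}

\begin{lemma}\label{le:block}
For each $n$ there are constants $\epsilon_n\in(0,1)$ and $C_n\ge1$, a finite Borel partition of $\R^{mn}$, and a bounded correction for each cell, with the following property. If $\eta$ is the correction of the cell containing $\alpha$ and $0\le\epsilon\le\epsilon_n$, then
\[
F_j(\alpha,\epsilon,\eta)\le C_n\quad(j\le n),\qquad F_n(\alpha,\epsilon,\eta)\le e^{1-\theta\sigma_n}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: domination.} For $z=\mu+Dx$ and $y=\mu/(1+\theta)+s$, direct expansion gives
\[
\chi^0(z,x,y)-\tfrac12|x|^2=\frac{\theta(1+\theta)}2|s|^2-\frac{\theta}{2(1+\theta)}|\mu|^2-\tfrac12|x+\theta D'y|^2 .
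\]
Fix $\lambda_1\in(\theta(1+\theta)/2,\lambda)$. The right side minus $\lambda_1|s|^2$ is a negative definite quadratic form in $(s,\mu,x)$. It is therefore at most $-\epsilon_0(|x|^2+\theta|z|^2)$ for some $\epsilon_0\in(0,1)$. If $\epsilon\le\epsilon_0$ and $|\eta_k|\le r$, it follows that
\[
\chi^\epsilon(Z_k,\xi_k,y_k)-\tfrac12|\xi_k|^2\le C(r)+\lambda|v_k|^2-\tfrac{\epsilon_0}2\big(|\xi_k|^2+\theta|Z_k|^2\big),
\]
with $C(r)$ independent of $\alpha$. Write $F_j$ as an integral against Lebesgue measure in $\xi$ and $\nu^{\otimes j}$ in $v$. Dominated convergence gives two conclusions. For each bounded $\eta$, the function $F_j(\cdot,\cdot,\eta)$ is bounded and continuous on $\R^{mn}\times[0,\epsilon_0]$. Also, $F_n(\alpha,\epsilon_0,0)\to0$ as $|\alpha|\to\infty$, because $|Z|\to\infty$ for each $\xi$.

\emph{Step 2: truncation.} Fix $\alpha$. Without a benchmark, $q\ge0$, so $\cS\ge0$. By Theorem~\ref{th:finite} and Proposition~\ref{pr:cost}(i), an optimal strategy is given by a correction $\eta^*$, and $F_n(\alpha,0,\eta^*)\le e^{-\theta\sigma_n}$. We truncate $\eta_0^*,\eta_1^*,\dots$ in this order.

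Suppose that the components before date $k$ are already bounded. Let $Y^*$ be the conditional expectation, given the history before $k$, of the product of the factors with dates $k,\dots,n-1$ under $\eta^*$. Let $Y^0$ be the same quantity with $\eta_k^*$ replaced by $0$. By \eqref{eq:ystar}, every tail of $\eta^*$ is optimal in the corresponding conditional market. Applying this at dates $k$ and $k+1$ shows that $Y^*$ and $Y^0$ are at most the value obtained with zero corrections from date $k$ on. By Step~1 for $n-k$ periods, both are bounded by a constant.

Replacing $\eta_k^*$ by $\eta_k^*\mathbf 1\{|\eta_k^*|\le r\}$ changes $F_n$ by
\[
\E\Big[e^{\sum_{j<k}\chi^0(Z_j,\xi_j,y_j)}\,(Y^0-Y^*)\,\mathbf 1\{|\eta_k^*|>r\}\Big].
\]
The exponential is integrable by Step~1, so this tends to $0$ as $r\to\infty$. After $n$ such replacements we obtain a bounded correction $\eta^\alpha$ with $F_n(\alpha,0,\eta^\alpha)<e^{1-\theta\sigma_n}$.

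\emph{Step 3: compactness.} The function $F_n$ increases with $\epsilon$. By Step~1, the zero correction therefore satisfies the bound on $F_n$ outside a large closed ball, for all $\epsilon\le\epsilon_0$. By continuity, each $\eta^\alpha$ satisfies it in a neighborhood of $(\alpha,0)$. Finitely many of these neighborhoods cover the ball, which gives the partition and $\epsilon_n$. Step~1, applied to the finitely many corrections, gives $C_n$.
\end{proof}

\subsection{The Turnpike Condition}

For horizon $K$, let $\gamma^K$ minimize $q$ and let $y^K:=\alpha+\bP\gamma^K$, which is the maximizer of \eqref{eq:det}. On pairs of sequences of length $K$, use the norm $\|(\gamma,y)\|^2:=|\gamma|^2+\theta|y|^2$. Expanding $q$ at its minimizer gives
\begin{equation}\label{eq:qexp}
q(\xi)=\theta\cS_K+\tfrac12\big\|(\xi,Z)-(\gamma^K,y^K)\big\|^2 .
\end{equation}

\begin{definition}
The \emph{turnpike condition} holds if there are deterministic sequences $(\gamma_k^\circ)$ and $(y_k^\circ)$, not depending on $K$, such that
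\[
\Delta_K:=\sum_{k<K}\big(|\gamma_k^K-\gamma_k^\circ|^2+\theta|y_k^K-y_k^\circ|^2\big)=o(K).
\]
\end{definition}

The factor model is \emph{stabilizable and detectable} if $\tilde B+\hat\Lambda L_1$ and $\tilde B'-\hat A'L_2$ have spectral radius less than one for some matrices $L_1,L_2$. The matrix $\tilde B$ itself may be unstable.

\begin{proposition}\label{pr:turn}
The turnpike condition holds in each of the following cases.
\begin{enumerate}[(i)]
\item $\alpha=0$ and $\ell=0$, with $\Phi$ arbitrary.
\item $\alpha_k=\bar\alpha$ and $\ell_k=\bar\ell$ for all $k$ and $K$. There is a real scalar series $\phi$ such that $\phi$ and $U:=\phi\Phi$ have absolutely summable coefficients, and either $\phi(1)\neq0$ or $U(1)$ is square and invertible.
\item The market is a stabilizable and detectable factor model. In this case the system
\begin{equation}\label{eq:ss}
\begin{aligned}
x&=\hat b+\tilde Bx+\hat\Lambda\gamma,& y&=\hat a+\hat Ax+D\gamma,\\
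\psi&=\tilde B'\psi+\hat C'-\hat A'y,\qquad& \gamma&=\theta(\hat\Xi-D'y+\hat\Lambda'\psi)
\end{aligned}
\end{equation}
has a unique solution $(x^\circ,\psi^\circ,\gamma^\circ,y^\circ)$, and
\[
\frac{\cS_K}K\to s^\circ:=\frac{|\gamma^\circ|^2}{2\theta}+\frac{|y^\circ|^2}2-\hat c-\hat Cx^\circ-\hat\Xi'\gamma^\circ .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), $\gamma^K=0$ and $y^K=0$. In general, $(\gamma^K,y^K)$ lies in both affine spaces
\[
\mathcal P:=\{(\gamma,y):y=\alpha+\bP\gamma\},\qquad \mathcal D:=\{(\gamma,y):\gamma=\theta(\ell-\bP'y)\}.
\]
Their directions are orthogonal for our norm. Hence $\|p_1-(\gamma^K,y^K)\|\le\|p_1-p_2\|$ for all $p_1\in\mathcal P$ and $p_2\in\mathcal D$. It thus suffices to find such points within $o(\sqrt K)$ of $(\gamma^\circ,y^\circ)$.

In case (ii), solve the square system
\[
\phi(1)x=\theta(\bar\ell-U(1)'\psi),\qquad \phi(1)\psi=\bar\alpha+U(1)x .
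\]
A homogeneous solution satisfies $\phi(1)(|x|^2+\theta|\psi|^2)=0$, so it is zero if $\phi(1)\ne0$. If $\phi(1)=0$, it is zero because $U(1)$ is invertible. Put $\gamma_k^\circ=\phi(1)x$ and $y_k^\circ=\phi(1)\psi$. The sequences
\[
\Big(\sum_{j\le k}\phi_jx,\ \bar\alpha+\sum_{j\le k}U_jx\Big)_{k<K},\qquad
\Big(\theta\bar\ell-\theta\sum_{j<K-k}U_j'\psi,\ \sum_{j<K-k}\phi_j\psi\Big)_{k<K}
\]
lie in $\mathcal P$ and $\mathcal D$, respectively. The partial sums converge, so both are within $o(\sqrt K)$ of $(\gamma^\circ,y^\circ)$.

In case (iii), a solution of the homogeneous version of \eqref{eq:ss} satisfies
\[
|\gamma|^2/\theta=\psi'(I-\tilde B)x-y'D\gamma=-y'\hat Ax-y'D\gamma=-|y|^2 .
\]
So $\gamma=0$ and $y=0$. Then $x=\tilde Bx$ and $\hat Ax=0$, which gives $x=0$ by detectability. Likewise $\psi=\tilde B'\psi$ and $\hat\Lambda'\psi=0$, which gives $\psi=0$ by stabilizability. The square system \eqref{eq:ss} is thus uniquely solvable.

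The space $\mathcal P$ is described by \eqref{eq:factor}, with $(\gamma,y)$ in place of $(\xi,Z)$. The space $\mathcal D$ is described by
\[
\gamma_k=\theta(\hat\Xi-D'y_k+\hat\Lambda'\psi_{k+1}),\qquad \psi_k=\tilde B'\psi_{k+1}+\hat C'-\hat A'y_k,\qquad\psi_K=0 .
\]
Define $p_1$ by $\gamma_k=\gamma^\circ+L_1(X_k-x^\circ)$, and $p_2$ by $y_k=y^\circ+L_2(\psi_{k+1}-\psi^\circ)$. The deviations from the steady state decay geometrically, forward in time for $p_1$ and backward for $p_2$. Both points therefore stay at bounded distance from $(\gamma^\circ,y^\circ)$. Evaluating \eqref{eq:qexp} at $p_1$ gives $\cS_K=Ks^\circ+O(1)$.
\end{proof}

\subsection{Main Result on a Long Horizon}

\begin{theorem}\label{th:long}
Let Assumption~\ref{as:long} hold.
\begin{enumerate}[(i)]
\item The limit $g:=\lim_K(J_K^*-\cS_K)/K$ exists in $(-\infty,+\infty]$. It is finite if and only if $\Phi$ is of bounded type.
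\item If $\Phi$ is of bounded type, then $G^{(n)}$ decreases to $G:=(I-\theta DM(0)M(0)^\dagger D')^{-1}$, and
\begin{equation}\label{eq:g}
g=\frac\kappa\theta+\frac1{2\theta}\big\langle\ln\det(I+\theta\Phi^\dagger\Phi)\big\rangle-\frac1{2\theta}\ln\det G-\cE_\nu(G).
\end{equation}
\item If the turnpike condition holds, there is a strategy $H$, not depending on $K$, such that $(J_K(H,\theta)-\cS_K)/K\to g$. This includes the case $g=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:type}, $N^{(n)}$ is nondecreasing, so $G^{(n)}$ is nonincreasing. Hence $g_n$ is nondecreasing, and $g=\lim g_n$ by \eqref{eq:gn}. We have $0\le\cE_\nu(G^{(n)})\le\cE_\nu((1+\theta)I)<\infty$ and $N^{(n)}\ge I$. Thus $g$ is finite exactly when $N^{(n)}$ is bounded. Proposition~\ref{pr:type} now gives (i).

For (ii), Lemma~\ref{le:alg}(i) identifies $G$ and gives $\ln\det N^{(n)}\to\ln\det\cB-\ln\det G$. Interchanging the infima over $n$ and $p$ in \eqref{eq:Enu}, and using dominated convergence, gives $\cE_\nu(G^{(n)})\to\cE_\nu(G)$. Apply \eqref{eq:szego}.

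For (iii), we may take $\epsilon_n$ in Lemma~\ref{le:block} nonincreasing. Choose $0=K_1<K_2<\cdots$ such that $n$ divides $K_{n+1}-K_n$ and, for $n\ge2$,
\begin{equation}\label{eq:slow}
n+\ln C_n+\Delta_K/\epsilon_n\le K/n\qquad\text{for all }K\ge K_n .
\end{equation}
This is possible because $\Delta_K=o(K)$. Cut the dates $K_n,\dots,K_{n+1}-1$ into blocks of length $n$.

Put $\tilde\xi=\xi-\gamma^\circ$, $\tilde Z=Z-y^\circ$, and $\tilde y=y-y^\circ$. On a block of length $n$, the pair $(\tilde\xi,\tilde Z)$ satisfies \eqref{eq:Z} with the same $\Phi$ and with a mean vector that is known at the start of the block. Select the correction that Lemma~\ref{le:block} assigns to this vector, and define $\tilde y$ on the block by \eqref{eq:corr} in the tilde variables. This defines $H$ without reference to a horizon.

Now let $K_n\le K<K_{n+1}$ and $\epsilon=\epsilon_n$. Apply the inequality $\|f-f_0\|^2\ge(1-\epsilon)\|f\|^2-\|f_0\|^2/\epsilon$ in \eqref{eq:qexp}, with $f=(\tilde\xi,\tilde Z)$. Since $Z-y=\tilde Z-\tilde y$, equation \eqref{eq:q} gives
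\[
-\theta R-\tfrac12|\xi|^2\le-\theta\cS_K+\frac{\Delta_K}{2\epsilon}+\sum_{k<K}\chi^\epsilon(\tilde Z_k,\tilde\xi_k,\tilde y_k)-\tfrac12|\tilde\xi|^2 .
\]
Exponentiate and integrate. On the right, $\tilde\xi$ carries the standard Gaussian density. The dates before $K$ form complete blocks of lengths $n_1\le\dots\le n_p\le n$, followed by fewer than $n$ dates of a block of length $n$. Conditioning backward over the blocks and using Lemma~\ref{le:block}, we obtain
\[
J_K(H,\theta)-\cS_K\ge\sum_{i\le p}\Big(\sigma_{n_i}-\frac1\theta\Big)-\frac1\theta\Big(\ln C_n+\frac{\Delta_K}{2\epsilon_n}\Big).
\]
As $K\to\infty$, also $n\to\infty$. By \eqref{eq:slow}, the last term is $o(K)$ and $\sum_{i\le p}n_i=K-o(K)$. Moreover, $n_i\to\infty$ with $i$, so $(\sigma_{n_i}-1/\theta)/n_i\to g$. Averaging with weights $n_i$ gives $\liminf_K(J_K(H,\theta)-\cS_K)/K\ge g$. The matching upper bound is (i).
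\end{proof}

\begin{corollary}\label{co:long}
Consider the factor model \eqref{eq:factor} under Assumption~\ref{as:long}. Then $g$ is finite for every $\tilde B$. If the model is stabilizable and detectable, then
\[
\max_H\liminf_{K\to\infty}\frac{J_K(H,\theta)}K=\lim_{K\to\infty}\frac{J_K^*}K=s^\circ+g,
\]
and \eqref{eq:g} holds with $\kappa=\sum_{|\lambda_i|>1}\ln|\lambda_i|$, where the $\lambda_i$ are the eigenvalues of $\tilde B$, counted with multiplicity.
\end{corollary}

\begin{proof}
The function $\Phi(z)=D+z\hat A(I-z\tilde B)^{-1}\hat\Lambda$ is rational. The least common polynomial denominator $\phi_0$ of its minors, normalized by $\phi_0(0)=1$, is a denominator. Every denominator vanishes at the zeros $z_i$ of $\phi_0$ in the open disc, with at least the same multiplicities. Jensen's formula therefore gives $\kappa=-\sum_i\ln|z_i|$.

The least common denominator of the minors of a proper rational matrix is the characteristic polynomial of any minimal realization \citep[Chapter~6]{Kailath}. Apply this to $\Phi(1/s)$. Under stabilizability and detectability, the eigenvalues of $\tilde B$ discarded in a minimal realization have modulus less than one. So the numbers $1/z_i$ are exactly the eigenvalues with $|\lambda_i|>1$. The remaining claims follow from Theorem~\ref{th:long} and Proposition~\ref{pr:turn}(iii).
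\end{proof}

\section{Interpreting the Solution}

\subsection{The Correction to the Optimal Value}

LR apply the free energy--entropy duality to measures that shift the mean of each increment by an amount known at the start of the period. Identity \eqref{eq:path} shows that the maximizing measure also changes the conditional covariance of $\xi_k$, from $I$ to $N_k^{-1}$. The restriction in their Assumption~3.4 therefore loses the sum in \eqref{eq:gap}.

For example, take $K=2$, $\theta=1$, $Z_0=\xi_0$, and $Z_1=\xi_0+\xi_1$, with no benchmark, and let the exploration vanish. The optimal exposures are $y_0=0$ and $y_1=\xi_0/2$. They give $\cI=\E e^{-\xi_0^2/4}=\sqrt{2/3}$, whereas their formula gives the smaller number $e^{-1/4}$. Each summand in \eqref{eq:gap} is of second order in $\Lambda'P_{k+1}\Lambda\Delta t$, so the effect is specific to discrete time.

\subsection{The Size and Bias of Exploration}

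Inequality \eqref{eq:bound} appears in LR as an alternative second-order condition, presented as equivalent to their assumption $\Psi_k^{-1}>\theta\Delta t\,\Sigma\Sigma'$. It is strictly stronger, because $N_k^{-1}>0$. At the last date the two differ by the factor $1+\theta$. Since $N^{(n)}$ is nondecreasing, the exact bound permits at least as much exploration at earlier dates as at later ones.

The optimality of unbiased exploration does not extend to skewed noise. Let $m=1$ and $\theta>0$, and let the $v_k$ be independent and equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. This noise is centered. However, the integral in \eqref{eq:Enu} has derivative $-\frac23\theta G(e^{2\theta G}-e^{\theta G/2})<0$ at $p=0$. The optimal baseline thus lies strictly below $y_k^*$.

\subsection{Memory, Instability, and Kelly Strategies}

Formula \eqref{eq:ystar} is a fractional Kelly rule in which the fraction $1/(1+\theta)$ becomes the resolvent $(I+\theta\Gamma_k)^{-1}$. In this subsection we set $v=0$, $\alpha=0$, and omit the benchmark.

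The Kelly investor holds $y_k=\mu_k$, and her expected growth per period tends to $\frac12\sum_{j\ge1}\tr(\Phi_j'\Phi_j)$. This is finite only for $\Phi\in H^2$. Any positive risk sensitivity enlarges the class with a finite rate to all functions of bounded type. On that class, \eqref{eq:g} and $I\le G\le(1+\theta)I$ give $\theta g\to\kappa$ as $\theta\downarrow0$. For $m=d=1$,
\[
g=\frac1{2\theta}\ln\Big(e^{2\kappa+\langle\ln(1+\theta|\Phi|^2)\rangle}-\theta\Big).
\]
For rational $\Phi$, the index $\kappa$ is the analogue of the unstable-pole term in Bode's sensitivity integral \citep{FL}. It can also be positive without poles. The function $\Phi=e^{z/(1-z)}$ is $e^{-1/2}$ divided by a singular inner function, and it has $\kappa=1/2$ and $g=1/(2\theta)$.

The sizes of the coefficients do not determine whether $g$ is finite. The explosive response $\Phi_j=2^j$ has a finite rate. So does $\Phi_j=(j+1)^{-1/2}$, because $(1-z)\Phi$ is bounded. But for almost every choice of signs, the series with coefficients $\pm(j+1)^{-1/2}$ has radial limits almost nowhere \citep[Appendix~A]{Duren}. It is not of bounded type, so $g=+\infty$ for every $\theta>0$.

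\subsection{The Role of the Block Construction and the Turnpike Condition}

In continuous time, the limit of the finite-horizon rules is known to fail at high risk aversion in some models \citep{FS,GR}. The same happens here. Let $\Phi=1+z$ and $\theta=12$, with zero mean and no benchmark or exploration. On the circle, $1+12|1+z|^2=|4+3z|^2$, so $\cB=16$ and $G=4$. By \eqref{eq:ystar}, the limiting rule is $y_0=0$ and $y_k=\xi_{k-1}/4$. Under this rule, the quadratic form $-\theta R-\frac12|\xi|^2$ equals $11/8$ at $\xi=(0,\dots,0,1,-3)$. Hence $J_K=-\infty$ for every $K\ge2$. The strategy of Theorem~\ref{th:long} achieves the optimal rate $(\ln4)/24$.

The turnpike condition cannot simply be omitted. In a scalar factor model, take $D=\hat\Lambda=\hat C=1$ and $\tilde B=2$, with $v=0$ and all other coefficients in \eqref{eq:factor} zero. Then $g=0$ and $y_0^*=\theta(2^{K-1}-1)/(1+\theta)$. By \eqref{eq:rep}, any fixed strategy falls short of $J_K^*$ by at least $\frac12|y_0-y_0^*|^2$, which grows exponentially in $K$.

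\section{Conclusions}

We have solved the finite-horizon randomized benchmarked problem for causal Gaussian drifts and additive exploration independent of the market. Above the threshold $\theta_c$, exploration enters only through a prediction problem. In the factor model, this yields the corrected value and a necessary and sufficient bound on the exploration covariance.

For a risk-averse investor with time-homogeneous memory and light-tailed i.i.d.\ exploration, bounded type is the exact condition for a finite long-run gain over the static value. Under the turnpike condition, one strategy achieves that gain. Our analysis takes the coefficients as known and the weights as unconstrained. It does not address learning, or exploration whose law depends on the market state.

\end{document}
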